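# Stein variational gradient descent in high dimensions: Collapse beyond the variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the dynamics of Stein variational gradient descent (SVGD) on non-Gaussian posteriors when the number of particles $n$ and the dimension $d$ grow with $n/d\to\alpha>1$. The target is a standard Gaussian prior times a smooth log-concave likelihood that depends on a fixed number of directions. We prove that SVGD with the Gaussian kernel follows a preconditioned gradient flow in which entropy is replaced by a ridge-regularized log-determinant of the particle covariance. This flow drives the informed marginal onto sets where the score is affine. For logistic regression these sets are finite: with one observation the marginal collapses onto at most three points, and onto at most two for the probit link. Increasing $\alpha$ repairs the variance in the uninformed directions. In contrast, for every non-Gaussian target in the class, the informed marginal retains an error that does not vanish as $\alpha\to\infty$, even if the particles start as exact posterior samples.

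## 1 Introduction

SVGD [LW16] approximates a distribution by deterministic interacting particles. It is known to underestimate variances in high dimensions [ZLS+18]. Ba et al. [BEG+22] quantified this *variance collapse* for $n$ proportional to $d$. They considered an isotropic Gaussian target and assumed that the converged particles are nearly orthogonal. Their formula improves with $n/d$, which suggests that a large multiple of $d$ particles might be enough.

A Gaussian target cannot test this suggestion fully, because its score is linear. For other targets, finite-particle theory mainly bounds the kernel Stein discrepancy [SM23, BBG25] and does not describe the configurations that form. Priser, Bianchi and Salim [PBS25] ask what finite-particle SVGD converges to, and note that an answer is available only in a Gaussian case.

We study the high dimensional form of this question. What does SVGD compute on a non-Gaussian target when $n\approx\alpha d$, and does it become accurate as $\alpha$ grows? We consider posteriors whose likelihood involves a fixed number of directions, and find the following.

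- **A variational description.** SVGD is asymptotically a preconditioned gradient flow of
$$\frac1n\sum_{i=1}^n U(x_i)-\frac12\log\det(\Sigma+\varepsilon I).$$
Here $e^{-U}$ is the target, $\Sigma$ is the particle covariance, and the ridge $\varepsilon\asymp1/\alpha$ is explicit. Near-orthogonality is proved along the trajectory.
- **Collapse of the marginal.** Outside a set of times of bounded total length, the informed marginal is close to a law on whose support the score is affine. For logistic regression with $m$ observations, such a law has at most $N(m)$ atoms, whatever the value of $\alpha$.
- **Linearly many particles do not suffice.** The uninformed covariance approaches $(1-O(1/\alpha))I$. The error in the informed marginal is bounded below by a positive constant depending only on the likelihood, unless the posterior is Gaussian.

Section 2 sets up the problem. Section 3 states the theorems, compares them with earlier work and outlines the proofs. Section 4 examines the limiting laws, and Section 5 concludes. Complete proofs are in the appendix.

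## 2 Problem Settings and Preliminaries

Throughout, $n,d\to\infty$ with $n/d\to\alpha\in(1,\infty)$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. An event holds *with high probability* (w.h.p.) if its probability tends to one.

Constants $c,C>0$ may depend on the fixed objects in Assumptions 1–3 below and on a lower bound $\alpha_1>1$ for $\alpha$. They do not depend on $n$, $d$ or time. Further dependence is indicated.

### 2.1 The SVGD dynamics

Fix $m\ge1$ and let $E\in\mathbb R^{d\times m}$ consist of the first $m$ coordinate vectors. By rotational equivariance, this choice of subspace loses no generality. The target is $\pi\propto e^{-U}$ with
$$U(x)=\tfrac12|x|^2+W(E^\top x).$$
The *informed* coordinate $\theta=E^\top x$ has law $\pi_V\propto e^{-V}$, where $V(\theta)=\frac12|\theta|^2+W(\theta)$.

Continuous-time SVGD with the Gaussian kernel is
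$$\dot x_i=\sum_{j=1}^nK_{ij}\big[-\nabla U(x_j)+u(x_i-x_j)\big],\qquad K_{ij}=e^{-u|x_i-x_j|^2/2}.\tag{2.1}$$
We omit the customary factor $1/n$, so our time $t$ is time $nt$ in the usual normalization. The inverse bandwidth is
$$u=\frac{q(\hat v)}{\hat v\,d},\qquad \hat v=\operatorname{median}_{i<j}\frac{|x_i-x_j|^2}{2d}.$$
Taking $q\equiv1$ gives the median heuristic $\exp(-|x-x'|^2/\mathrm{med}^2)$. Taking $q(v)\propto v$ gives a fixed squared bandwidth of order $d$.

Let $\bar x$ be the particle mean, and let $Y\in\mathbb R^{n\times d}$ have rows $y_i=(x_i-\bar x)/\sqrt n$. The particle covariance is $\Sigma=Y^\top Y$. The informed marginal is
$$\nu_t=\frac1n\sum_i\delta_{E^\top x_i(t)}.$$

### 2.2 The implicit ridge and the free energy

For independent data with variance $v$ per coordinate, $K$ is approximately $\beta YY^\top+\gamma I$ plus terms of bounded rank [EK10]. With $q=q(v)$, the coefficients and their ratio are
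$$\beta(v)=\frac{\alpha qe^{-q}}v,\qquad \gamma(v)=1-(1+q)e^{-q},\qquad \varepsilon(v)=\frac{\gamma(v)}{\beta(v)}=\frac{v\,(e^q-1-q)}{\alpha q}.$$

Let $\sigma^2$ be the initial variance of the uninformed coordinates, and let $\mathrm{MP}$ be the Marchenko–Pastur law with ratio $1/\alpha$ and mean $\sigma^2$. Define a deterministic function $v(t)$ by
$$\partial_t\lambda=2\beta(v)\,\lambda\,(1-\varepsilon(v)-\lambda),\qquad\lambda(0,s)=s,\qquad v(t)=\int\lambda(t,s)\,\mathrm{MP}(ds).\tag{2.2}$$
From now on, $q,\beta,\gamma,\varepsilon$ without an argument are evaluated at $v(t)$. Lemma A.3 shows that $v(t)$ tends to the unique root $v_*$ of $v+\varepsilon(v)=1$. Put $\varepsilon_*=1-v_*$. For the median heuristic, $v_*=\alpha/(\alpha+e-2)$.

Call $Y$ *centered* if $\mathbf 1^\top Y=0$. For centered $Y$, set
$$\Phi(Y)=\min_{\mu\in\mathbb R^m}\Big\{\tfrac12|\mu|^2+\frac1n\sum_iW(\mu+\sqrt nE^\top y_i)\Big\},$$
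and denote the minimizer by $\mu(Y)$. The free energy is
$$F_\varepsilon(Y)=\Phi(Y)+\tfrac12\operatorname{tr}\Sigma-\tfrac12\log\det(\Sigma+\varepsilon I).$$
Its first two terms equal $\frac1n\sum_iU(x_i)$ minimized over translations of the particles. Gradients in $Y$ are taken within the space of centered matrices.

## 3 Main Results

### 3.1 Basic result

**Assumption 1** (Likelihood). $W\in C^2(\mathbb R^m)$ is fixed, and $0\preceq\nabla^2W\preceq BI$.

This covers logistic, probit and multinomial regression with a fixed number of observations.

**Assumption 2** (Bandwidth). The function $q:(0,\infty)\to(0,\infty)$ is $C^1$ and nondecreasing.

**Assumption 3** (Initialization). We have $x_i(0)=(\Psi(g_i'),\sigma g_i'')$, where the $(g_i',g_i'')\in\mathbb R^m\times\mathbb R^{d-m}$ are independent standard Gaussian vectors. Here $\sigma>0$ and the Lipschitz map $\Psi:\mathbb R^m\to\mathbb R^m$ are fixed, and $\Psi(g_i')$ has nonsingular covariance.

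This includes initialization from the prior. It also includes exact samples from $\pi$, since $\pi_V$ is a 1-Lipschitz image of the standard Gaussian by Caffarelli's contraction theorem [Caf00].

**Theorem 1** (Basic result). *Under Assumptions 1–3, let $\bar Y$ solve*
$$\dot{\bar Y}=-\big(\gamma I+\beta\bar Y\bar Y^\top\big)\nabla F_\varepsilon(\bar Y),\qquad\bar Y(0)=Y(0).\tag{3.1}$$
*For every $0<t_0<T$, both (2.1) and (3.1) have solutions on $[0,T]$ w.h.p. Moreover,*
$$\sup_{0\le t\le T}\|Y(t)-\bar Y(t)\|+\sup_{t_0\le t\le T}|\bar x(t)-E\mu(\bar Y(t))|\longrightarrow0\quad\text{in probability.}$$

**Remark.** The approximation is in operator norm, so it controls all one-dimensional marginals simultaneously. The coefficient $\gamma$ has two roles. It supplies the ridge in the log-determinant. It also lets particles move individually, whereas the term $\beta\bar Y\bar Y^\top$ only applies a common linear map to all of them. The log-determinant sees only the covariance, so it does not resist a change of shape.

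### 3.2 Refined result

For a law $\nu$ on $\mathbb R^m$ with mean $\mu_\nu$ and covariance $\Sigma_\nu$, and a matrix $P$, define
$$\mathcal D(\nu,P)^2=\int|\nabla V(\theta)-P(\theta-\mu_\nu)|^2\,\nu(d\theta).$$
Write $\Pi_\perp=I-EE^\top$.

**Theorem 2** (Refined result). *Suppose Assumptions 1–3 hold.*

*(i) For each $\alpha>1$ there is $C_\alpha$ such that, for every $T$, w.h.p.*
$$\int_0^T\min_{\|P\|\le C_\alpha}\mathcal D(\nu_t,P)^4\,dt\le C_\alpha .$$

*(ii) There are $\alpha_0$ and $C$ such that, for every $\alpha\ge\alpha_0$ and every $T$, w.h.p.*
$$\int_0^T\Big[\mathcal D\big(\nu_t,(\Sigma_{\nu_t}+\varepsilon_*I)^{-1}\big)^2+\|(\Sigma(t)-v_*I)\Pi_\perp\|^2\Big]dt\le C .$$

**Remark.** Neither bound grows with $T$, and the second is also uniform in $\alpha$. Part (ii) says that, at most times, the particles approximately satisfy
$$\nabla V(\theta)=(\Sigma_\nu+\varepsilon_*I)^{-1}(\theta-\mu_\nu).\tag{3.2}$$
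This is the stationarity equation for $\int V\,d\nu-\frac12\log\det(\Sigma_\nu+\varepsilon_*I)$ under displacement of mass. It imposes $m$ equations on each point of $\mathbb R^m$ that carries mass.

### 3.3 Related work

**SVGD in high dimensions.** The closest work is [BEG+22]. For a standard Gaussian target, the median heuristic and $n<d$, it obtains the equilibrium variance $n/((e-1)d)$ under near-orthogonality. This meets $v_*$ at $\alpha=1$. Our theorems treat non-Gaussian targets, assume nothing about the later configuration, and exhibit a failure that persists as $\alpha\to\infty$. Projected SVGD [CG20] restricts the particles' motion to a likelihood-informed subspace. Our results show what can be lost when the uninformed directions are kept.

**Finite-particle theory.** Stein discrepancy rates are proved in [SM23, BBG25], uniform-in-time propagation of chaos is studied in [BBK26], and [PBS25] analyzes a noisy variant. The time averages in [BBG25] run over a horizon of order $n$ in the usual normalization, which is our time scale. Fixed points of SVGD match moments determined by the kernel [LW18].

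**Log-determinant objectives.** Without the ridge, this free energy appears in Gaussian particle flows [GPO21] and in SVGD with a bilinear kernel [LGBP23]. Those dynamics are affine, so a Gaussian cloud stays Gaussian. Replacing entropy by its Gaussian upper bound is also the basis of the relaxation in [WJ06].

**Kernel linearization.** The linearization is due to El Karoui [EK10]. We treat its identity term as a ridge, as is done for regression in [LR20] for inner-product kernels and in [LLS21] for radial kernels. Those results concern independent data. We prove a version for dependent particles using Lipschitz concentration, a method developed for random matrices in [EK10, LC18].

### 3.4 Proof framework

There are three difficulties.

First, the particles are dependent. We show that the solution of (3.1) is a Lipschitz function of the initial Gaussian matrix and has exchangeable rows. These two facts suffice to linearize its kernel matrix.

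Second, $K$ has an eigenvalue of order $n$, which defeats a direct use of Grönwall's inequality. We split off an exact rank-one part of $K$ and show that it only relaxes the particle mean.

Third, the flow can dissipate free energy of order $d$, whereas the informed marginal carries energy of order one. We remove the bulk of the spectrum from the free energy by making it flat on a moving interval. The endpoints of that interval follow (2.2), which cancels the first-order error. This gives the following dimension-free estimate. The interval $[a_0,b_0]$ is fixed in Lemma A.2.

**Proposition 3.** *If $\bar Y(0)$ is centered and $\bar Y(0)^\top\bar Y(0)$ has spectrum in $[a_0,b_0]$, then (3.1) has a global solution, and*
$$\|\bar Y(t)\|\le C,\qquad\lambda_{\min}(\bar Y(t)^\top\bar Y(t))+\varepsilon\ge c,\qquad\int_0^\infty\|\nabla F_\varepsilon(\bar Y(t))\|^2\,dt\le C.$$

## 4 Discussion on the Limiting Laws

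### 4.1 Affine scores and inconsistency

Let $\mathcal A$ be the set of laws $\nu$ on $\mathbb R^m$ under which $\nabla V$ agrees almost surely with some affine map. Let $d_{\rm BL}$ be the bounded Lipschitz distance.

**Corollary 4.** *Under Assumptions 1–3, for each $\alpha>1$ and $\eta>0$ there is $T_\eta<\infty$ such that, for every $T$, w.h.p.*
$$\operatorname{Leb}\{t\le T:\ d_{\rm BL}(\nu_t,\mathcal A)>\eta\}\le T_\eta.$$
*One value of $T_\eta$ works for all $\alpha\ge\alpha_0$. If $W$ is not a polynomial of degree at most two, then $\rho_W:=d_{\rm BL}(\pi_V,\mathcal A)>0$.*

Taking $\eta=\rho_W/2$ gives $d_{\rm BL}(\nu_t,\pi_V)\ge\rho_W/2$ outside a set of times of bounded length. This error level does not depend on $\alpha$, the bandwidth rule or the initialization.

### 4.2 The number of atoms

**Proposition 5.** *(a) If $m=1$, $W\in C^3$, and $W'''$ has at most $j$ zeros, then every law in $\mathcal A$ is supported on at most $j+2$ points.*

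*(b) Let $W(\theta)=\sum_{k=1}^m\log(1+e^{-\omega_k^\top\theta})$ with linearly independent $\omega_k$. Then every law in $\mathcal A$ is supported on at most $N(m)$ points, where $N(m)$ depends only on $m$.*

For one logistic observation, $W'''$ has one zero. For one probit observation it has none, because the inverse Mills ratio has a strictly positive second derivative [Sam53]. A law supported on $k$ points is at Kolmogorov distance at least $1/(2k)$ from every continuous law. This gives the following table.

| Likelihood | Support size of $\nu\in\mathcal A$ | Kolmogorov distance to $\pi_V$ |
|---|---|---|
| Probit, one observation | at most $2$ | at least $1/4$ |
| Logistic, one observation | at most $3$ | at least $1/6$ |

Low-order diagnostics miss this failure when $\alpha$ is large. At most times the uninformed covariance is nearly $I$. Equation (3.2) also gives $\int\nabla V\,d\nu=0$ and $\int\nabla V\,\theta^\top d\nu=(\Sigma_\nu+\varepsilon_*I)^{-1}\Sigma_\nu$, so the first two Stein identities nearly hold.

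## 5 Conclusion

With proportionally many particles, SVGD descends a regularized log-determinant free energy. On non-Gaussian posteriors with a low-dimensional log-concave likelihood, this produces an error that no fixed ratio $n/d$ removes.

The results concern continuous time and squared bandwidths of order $d$, and the limit $d\to\infty$ is taken before $T\to\infty$. They do not determine which law in $\mathcal A$ is selected. They also leave open the regime $n=d^k$ with $k>1$.

## Appendix

Appendix A collects preliminary estimates. Appendix B proves Proposition 3, and Appendix C linearizes the kernel along (3.1). Theorems 1 and 2 are proved in Appendices D and E. Appendix F proves the statements of Section 4.

## A Preliminary estimates

Let $H=I-\mathbf 1\mathbf 1^\top/n$. For centered $Y$, put $\theta_i=\mu(Y)+\sqrt nE^\top y_i$ and
$$\Gamma(Y)=n^{-1/2}H\,[\nabla W(\theta_1),\dots,\nabla W(\theta_n)]^\top,\qquad G(Y)=Y+\Gamma(Y)E^\top .$$
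The first-order condition for $\mu(Y)$ is $\mu+\frac1n\sum_i\nabla W(\theta_i)=0$. Hence the rows of $G(Y)$ are $n^{-1/2}\nabla U(E\mu+\sqrt ny_i)$.

The envelope theorem gives $\nabla\Phi=\Gamma E^\top$. Therefore
$$\nabla F_\varepsilon(Y)=G(Y)-Y(\Sigma+\varepsilon I)^{-1}.$$
Since $(\varepsilon I+YY^\top)Y=Y(\Sigma+\varepsilon I)$, the vector field in (3.1) is
$$\mathcal V_t(Y)=\beta Y-(\gamma I+\beta YY^\top)G(Y).\tag{A.1}$$
It preserves centering.

**Lemma A.1.** *For centered $Y$ and $\tilde Y$,*
$$\|\Gamma(Y)\|_F\le B\|YE\|_F,\qquad0\le\Phi(Y)-\min V\le\tfrac B2\|YE\|_F^2,$$
$$|\mu(Y)-\mu(\tilde Y)|+\|\Gamma(Y)-\Gamma(\tilde Y)\|_F\le C\|(Y-\tilde Y)E\|_F.$$

*Proof.* Subtracting the mean minimizes a sum of squares, so $\|\Gamma\|_F^2\le\frac1n\sum_i|\nabla W(\theta_i)-\nabla W(\mu)|^2$. This gives the first bound.

For any $\mu$, centering and Assumption 1 give
$$W(\mu)\le\frac1n\sum_iW(\mu+\sqrt nE^\top y_i)\le W(\mu)+\tfrac B2\|YE\|_F^2,$$
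which proves the second.

The objective defining $\mu(Y)$ is 1-strongly convex. Its gradient changes by at most $B\|(Y-\tilde Y)E\|_F$ when $Y$ is replaced by $\tilde Y$. This bounds the change in $\mu$, and the bound for $\Gamma$ follows because $\nabla W$ is Lipschitz. ∎

Note that $\|YE\|_F\le\min\{\|Y\|_F,\sqrt m\|Y\|\}$. Hence, on a fixed operator-norm ball, $\mathcal V_t$ is Lipschitz in both norms, with constants independent of $n$ and $d$.

**Lemma A.2.** *There are $0<a_0<b_0$, uniform in $\alpha\ge\alpha_1$, such that the event*
$$\mathcal G=\{a_0I\preceq\Sigma(0)\preceq b_0I,\ |\bar x(0)|\le b_0\}$$
*holds w.h.p. The spectral distribution of $\Sigma(0)$ converges to $\mathrm{MP}$ in probability.*

*Proof.* Write $Y(0)=[\Theta,Z]$, where $\Theta$ has $m$ columns. The matrix $nZ^\top Z/\sigma^2$ is Wishart with $n-1$ degrees of freedom. By the Marchenko–Pastur and Bai–Yin theorems [BS10], the spectral distribution of $Z^\top Z$ tends to $\mathrm{MP}$, and its extreme eigenvalues tend to $\sigma^2(1\pm\alpha^{-1/2})^2$. Interlacing gives the claim on the spectral distribution.

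The law of large numbers bounds $|\bar x(0)|$ and gives $\Theta^\top\Theta\to\Sigma_0:=\operatorname{Cov}\Psi(g_1')$. This proves the upper bounds.

The column space of $Z$ is a uniformly random subspace of $\mathbf 1^\perp$, independent of $\Theta$. Its projector $P_Z$ therefore satisfies $\Theta^\top(I-P_Z)\Theta\to(1-1/\alpha)\Sigma_0$. So w.h.p., for all $z_1,z_2$,
$$|\Theta z_1+Zz_2|\ge\max\{c|z_1|,\ c|z_2|-C|z_1|\}.$$
This gives the lower bound. ∎

Introduce the clock $\tau=\int_0^t\beta\,ds$. In the rest of this appendix and in Appendix B, a prime denotes $d/d\tau$. Put $a=\lambda(t,a_0)$ and $b=\lambda(t,b_0)$.

**Lemma A.3.** *System (2.2) has a unique global solution, and $c\le a\le v\le b\le C$. Moreover,*
$$|v-v_*|+|\varepsilon'|/\varepsilon+\sup_{\lambda\in[a,b]}|1-\varepsilon-\lambda|\le Ce^{-c\tau}.$$
*In particular, $\gamma\asymp1$, $\beta\asymp\alpha$ and $\varepsilon\asymp1/\alpha$.*

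*Proof.* The system is a locally Lipschitz ODE on positive continuous functions of $s\in[a_0,b_0]$, and it preserves order in $s$. The function $\varepsilon(\cdot)$ increases from $0$. Thus $v_*$ is unique, and it is bounded below uniformly in $\alpha\ge\alpha_1$.

Since $v\le b$,
$$2b(1-\varepsilon(b)-b)\le b'\le2b(1-b).$$
Hence $\min(b_0,v_*)\le b\le\max(b_0,1)$. Also $(\log(b/a))'=-2(b-a)\le0$, so $a\ge c$. These bounds give global existence. Since $b-a\ge a\log(b/a)$, they also give $b-a\le Ce^{-c\tau}$.

It follows that $(\log b)'=2(1-\varepsilon(b)-b)+O(e^{-c\tau})$. The quantity $1-\varepsilon(b)-b$ has the sign of $v_*-b$ and modulus at least $|b-v_*|$. Thus, almost everywhere,
$$|\log(b/v_*)|'\le-c|\log(b/v_*)|+Ce^{-c\tau}.$$
So $a$, $v$ and $b$ tend to $v_*$ exponentially. This bounds $1-\varepsilon-\lambda$ on $[a,b]$, and then $v'$ by (2.2). Finally, the derivative of $\log\varepsilon(v)$ with respect to $v$ does not depend on $\alpha$ and is bounded on $[c,C]$. ∎

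## B Proof of Proposition 3

In this appendix write $Y=\bar Y$, $\Sigma=Y^\top Y$ and $S=YY^\top$. By (A.1),
$$Y'=Y\big((1-\varepsilon)I-\Sigma\big)-(\varepsilon I+S)\Gamma E^\top .$$

**Step 1: a modified free energy.** For $\lambda\ge0$, let $p=p(\lambda)$ be the point of $[a,b]$ nearest to $\lambda$. Define
$$f(\lambda)=\frac12\int_p^\lambda\frac{x-p}{x+\varepsilon}\,dx\ge0,\qquad\xi(\lambda)=1-\varepsilon-p(\lambda),$$
$$\mathcal L=1+\Phi(Y)-\min V+\operatorname{tr}f(\Sigma).$$
The function $f$ is jointly $C^1$ in $(\tau,\lambda)$. It vanishes on $[a,b]$, and $2\partial_\lambda f=(\lambda-p)/(\lambda+\varepsilon)$.

By Lemma A.1, $\mathcal L\ge1+\operatorname{tr}f(\Sigma)$. At time zero the spectrum lies in $[a,b]$, so $\mathcal L(0)\le C$. By Lemma A.3, $\sup|\xi|\le Ce^{-c\tau}$.

For $\lambda>b$,
$$f(\lambda)\ge\frac{(\lambda-b)^2}{4(\lambda+\varepsilon)}.\tag{B.1}$$
Thus $f(\lambda)\ge c\lambda$ for $\lambda\ge2b$, and consequently $\|Y\|^2\le C\mathcal L$.

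**Step 2: its derivative.** The gradient of $\mathcal L$ in $Y$ is $\nabla\mathcal L=\Gamma E^\top+2Y\,\partial_\lambda f(\Sigma)$. The flow can be written as
$$Y'=-(\varepsilon I+S)\nabla\mathcal L+Y\xi(\Sigma).$$
Let $\lambda_k$ be the eigenvalues of $\Sigma$. With the trace inner product,
$$\mathcal L'\le-\varepsilon\|\nabla\mathcal L\|_F^2+\langle\Gamma,Y\xi(\Sigma)E\rangle+\sum_{k=1}^d\big[2\lambda\,\xi\,\partial_\lambda f+\partial_\tau f\big]_{\lambda=\lambda_k}.\tag{B.2}$$
The middle term is at most $Bm\|Y\|^2\sup|\xi|\le Ce^{-c\tau}\mathcal L$.

The summand vanishes when $\lambda\in[a,b]$. Otherwise $p\in\{a,b\}$, and $p'=2p\xi$ by (2.2). Since $\partial_pf=-\frac12\int_p^\lambda(x+\varepsilon)^{-1}dx$, the summand equals $\xi J+\varepsilon'\partial_\varepsilon f$, where
$$J=\int_p^\lambda\Big(\frac\lambda{\lambda+\varepsilon}-\frac p{x+\varepsilon}\Big)dx=\int_p^\lambda\frac{\lambda(x-p)+\varepsilon(\lambda-p)}{(\lambda+\varepsilon)(x+\varepsilon)}\,dx .$$
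Directly from the definition, $|\partial_\varepsilon f|\le f/\varepsilon$.

We claim that $|J|\le Cf$. The second expression for $J$ gives
$$|J|\le|\lambda-p|\,\Big|\int_p^\lambda\frac{dx}{x+\varepsilon}\Big|.\tag{B.3}$$

- If $\lambda<a$, then $a-x$ and $(x+\varepsilon)^{-1}$ both decrease on $[\lambda,a]$. Chebyshev's integral inequality shows that the right side of (B.3) is at most $4f$.
- If $b<\lambda\le2b$, then (B.1) and (B.3) give $|J|\le(\lambda-b)^2/(b+\varepsilon)\le8f$.
- If $\lambda>2b$, the first integrand for $J$ is a difference of two numbers in $[0,1]$. Hence $|J|\le\lambda\le Cf$.

By Lemma A.3, inequality (B.2) now gives
$$\mathcal L'\le-\varepsilon\|\nabla\mathcal L\|_F^2+Ce^{-c\tau}\mathcal L .$$
Grönwall's inequality yields
$$\sup_\tau\mathcal L\le C,\qquad\int_0^\infty\varepsilon\|\nabla\mathcal L\|_F^2\,d\tau\le C .$$

**Step 3: the three bounds.** First, $\|Y\|^2\le C\mathcal L\le C$, which also gives global existence.

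Second, an eigenvalue $\lambda\le a/2$ satisfies
$$C\ge f(\lambda)\ge\frac a4\log\frac{a/2+\varepsilon}{\lambda+\varepsilon}.$$
Hence every eigenvalue satisfies $\lambda+\varepsilon\ge c$.

Third, $\nabla F_\varepsilon-\nabla\mathcal L=-Y\xi(\Sigma)(\Sigma+\varepsilon I)^{-1}$. Its operator norm is at most $\sup|\xi|/(2\sqrt\varepsilon)$. Therefore $\int_0^\infty\varepsilon\|\nabla F_\varepsilon\|^2d\tau\le C$. Since $\varepsilon\,d\tau=\gamma\,dt$ and $\gamma\ge c$, the proof is complete. ∎

## C Kernel linearization along the flow

In Appendices C and D, constants may also depend on $\alpha$ and $T$.

Let $\varphi(s)=e^s-1-s$, and write $\varphi[M]$ for its entrywise application to a matrix. A Hadamard product is a submatrix of a Kronecker product, so $\|M\odot\tilde M\|\le\|M\|\|\tilde M\|$. Expanding $\varphi$ in its power series gives, for $\|M\|,\|\tilde M\|\le r$,
$$\|\varphi[M]\|\le e^r,\qquad\|\varphi[M]-\varphi[\tilde M]\|\le e^r\|M-\tilde M\|.\tag{C.1}$$

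On $\mathcal G$, define $A=(n/d)\bar Y\bar Y^\top$ and $M=(q/v)A$.

**Lemma C.1.** *In probability,*
$$\sup_{t\le T}\Big(\max_{i,j}|A_{ij}-v\,\mathbf 1_{i=j}|+\|H\varphi[M]H-\varphi(q)H\|\Big)\longrightarrow0 .$$

*Proof.* Condition on $\mathcal G$. All expectations below are conditional on this event. By Proposition 3 and (C.1), the expression in parentheses is Lipschitz in $t$, uniformly in $n$. It therefore suffices to treat a fixed $t$.

*Concentration.* Let $g$ be the Gaussian matrix in Assumption 3, and let $\chi$ be a real function of $g$ that is $L$-Lipschitz on $\mathcal G$. Extend $\chi$ to an $L$-Lipschitz function on the whole space. Its variance is at most $L^2$. Once $\mathbb P(\mathcal G)\ge1/2$, conditioning therefore shifts its mean by at most $2L$. Gaussian concentration gives
$$\mathbb P\big(|\chi-\mathbb E\chi|>L(s+2)\mid\mathcal G\big)\le4e^{-s^2/2}.\tag{C.2}$$

The map $g\mapsto Y(0)$ is $Cn^{-1/2}$-Lipschitz in Frobenius norm. All trajectories starting in $\mathcal G$ stay in a fixed operator-norm ball. By Grönwall's inequality, $g\mapsto A$ is also $Cn^{-1/2}$-Lipschitz on $\mathcal G$. A union bound in (C.2) shows that, w.h.p.,
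$$\max_{i,j}|A_{ij}-\mathbb EA_{ij}|\le n^{-1/4}.$$

*Expectations.* The event $\mathcal G$ and the flow respect permutations of the particles, and $A\mathbf 1=0$. Hence
$$\mathbb EA_{ii}=\mathbb E\|\bar Y\|_F^2/d,\qquad\mathbb EA_{ij}=-\mathbb EA_{ii}/(n-1)=O(1/n)\quad(i\ne j).$$

Let $Y^0$ solve (3.1) with $W=0$, from the same initial matrix. Its covariance satisfies $\dot\Sigma^0=2\beta\Sigma^0((1-\varepsilon)I-\Sigma^0)$. Its eigenvalues are therefore $\lambda(t,s_k)$, where the $s_k$ are the eigenvalues of $\Sigma(0)$. Lemma A.2 gives $\|Y^0\|_F^2/d\to v(t)$ in probability.

The two vector fields differ by $(\gamma I+\beta YY^\top)\Gamma E^\top$, whose Frobenius norm is bounded. Thus $\|\bar Y-Y^0\|_F\le C$. By bounded convergence, $\mathbb EA_{ii}\to v(t)$. This proves the entrywise claim.

*The nonlinear remainder.* Put $\kappa=2(q/v)n^{-1/4}$. Let $\varphi_\kappa(s)$ be $\varphi$ evaluated at the point of $[-\kappa,\kappa]$ nearest to $s$. This function is $C\kappa$-Lipschitz and bounded by $C\kappa^2$.

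Let $N$ have zero diagonal and off-diagonal entries $\varphi_\kappa(M_{ij})$. For each unit vector $z$, the function $z^\top Nz$ is $Cn^{-3/4}$-Lipschitz in $g$. Apply (C.2) with $s=3\sqrt n$ on a $1/4$-net of the unit sphere with at most $9^n$ points. This gives $\|N-\mathbb EN\|\le Cn^{-1/4}$ w.h.p.

By exchangeability, $\mathbb EN=\bar\varphi(\mathbf 1\mathbf 1^\top-I)$ with $|\bar\varphi|\le C\kappa^2$. Thus $\|H(\mathbb EN)H\|\le C\kappa^2$. Finally, w.h.p. no off-diagonal entry is clipped, so $\varphi[M]=N+\operatorname{diag}(\varphi(M_{ii}))$. Since $\max_i|M_{ii}-q|\to0$, the lemma follows. ∎

## D Proof of Theorem 1

Choose a deterministic $\zeta\to0$ with $\zeta\ge n^{-1/2}+|n/d-\alpha|$ such that, w.h.p., $\mathcal G$ holds and the supremum in Lemma C.1 is at most $\zeta$. We argue deterministically on this event. Put
$$\delta(t)=\zeta+\|Y(t)-\bar Y(t)\|,\qquad\bar g=\frac1n\sum_i\nabla U(x_i).$$

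Work on the maximal initial subinterval of $[0,T]$ on which (2.1) has a solution with $\delta\le\delta_0$ and $|\bar g|\le R$. We will choose $R$ large and then $\delta_0\le1$ small. Dependence of constants on $R$ is displayed. Matrix remainders are in operator norm.

**Step 1: decomposition of the kernel.** Every off-diagonal quantity $|x_i-x_j|^2/(2d)$ equals $v+O(\delta)$. Hence $\hat v=v+O(\delta)\ge v/2$, and
$$\hat M:=unYY^\top=M+O(\delta).$$
Set $w_i=e^{-\hat M_{ii}/2}=e^{-q/2}+O(\delta)$. Since $K_{ij}=w_iw_je^{\hat M_{ij}}$, we have exactly
$$K=ww^\top+K_1,\qquad K_1=\operatorname{diag}(w)\big(\hat M+\varphi[\hat M]\big)\operatorname{diag}(w).$$

Let $D=\operatorname{diag}(K\mathbf 1)$. By (C.1) and Lemma C.1,
$$\|K_1\|\le C,\quad HK_1H=\gamma H+\beta YY^\top+O(\delta),\quad uD=\beta I+O(\delta),\quad|Hw|\le C\sqrt n\,\delta.\tag{D.1}$$
For the third estimate, use $uw_i\sum_jw_j=\beta+O(\delta)$ and $u|(K_1\mathbf 1)_i|\le Cu\sqrt n=O(\zeta)$.

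**Step 2: the centered equation.** Let $\hat G$ have rows $n^{-1/2}\nabla U(x_i)$. Define the weighted mean gradient
$$g_w=\frac1n\sum_iw_i\nabla U(x_i).$$
As in Lemma A.1, $\|H\hat G\|\le\|Y\|+B\|YE\|_F\le C$. So $\|\hat G\|\le C+|\bar g|$.

If $\bar w$ is the mean of the $w_i$, then $g_w=\bar w\bar g+n^{-1/2}(H\hat G)^\top Hw$. Thus $|\bar g|\le C(|g_w|+\delta)$.

The function $z\mapsto\frac1n\sum_iU(z+\sqrt ny_i)$ is 1-strongly convex. Its minimizer is $E\mu(Y)$, and its gradient at $\bar x$ is $\bar g$. It follows that
$$|\bar x-E\mu(Y)|+\|\hat G-G(Y)\|\le C|\bar g|\le C(|g_w|+\delta).\tag{D.2}$$

Because $(D-K)\mathbf 1=0$, equation (2.1) reads
$$\dot x_i=-nw_ig_w+\sqrt n\,Q_i,\qquad Q=-K_1\hat G+u(D-K)Y,\tag{D.3}$$
where $Q_i$ is the $i$th row of $Q$ and $\|Q\|\le C_R$. Centering gives
$$\dot Y=-\sqrt n(Hw)g_w^\top+HQ.$$
The first term has norm at most $Cn\delta|g_w|$. In the second term,
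$$uHKY=u(Hw)(Hw)^\top Y+uHK_1Y=O(\delta).$$
Using (D.1), (D.2) and $G(Y)=HG(Y)$, we obtain
$$\dot Y=\mathcal V_t(Y)+O\big(\delta+|g_w|+n\delta|g_w|\big).\tag{D.4}$$

**Step 3: relaxation of the mean.** The median is 1-Lipschitz in the maximum norm. Hence, almost everywhere,
$$|\dot{\hat v}|+\max_i|\dot w_i|\le C\|\dot Y\|\le Cn\delta|g_w|+C_R.$$
Differentiating $g_w$ and using (D.3),
$$\dot g_w=-\Big(\sum_iw_i^2\nabla^2U(x_i)\Big)g_w+\frac1{\sqrt n}\sum_iw_i\nabla^2U(x_i)Q_i+\frac1{\sqrt n}\hat G^\top\dot w .$$

The matrix in the first term is at least $cnI$. Since $\nabla^2U=I+E\nabla^2W E^\top$ and $w_i\le1$, the second term has norm at most $\|Q\|+B\|QE\|_F\le C_R$. The third has norm at most $C_R(n\delta|g_w|+1)$.

For $\delta_0$ small in terms of $R$, we conclude that $\frac d{dt}|g_w|\le-cn|g_w|+C_R$. On $\mathcal G$ we have $|g_w(0)|\le C$, so
$$|g_w(t)|\le Ce^{-cnt}+C_R/n.\tag{D.5}$$

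**Step 4: closing the estimates.** For large $n$, (D.2) and (D.5) bound $|\bar g|$ by a constant independent of $R$. Choose $R$ larger than this constant.

By (D.5), the time integral of $n|g_w|$ is bounded. Since $\mathcal V_t$ is Lipschitz in operator norm, (D.4) gives
$$\delta(t)\le C\zeta+C\int_0^t(1+n|g_w(s)|)\,\delta(s)\,ds .$$
Thus $\delta(t)\le C\zeta<\delta_0$ for large $n$.

Neither stopping bound is reached. The particles stay bounded and $\hat v\ge v/2$, a region in which (2.1) is locally Lipschitz. Hence the solution extends to $T$. Finally, (D.2), (D.5) and Lemma A.1 give
$$\|Y-\bar Y\|\le C\zeta,\qquad|\bar x-E\mu(\bar Y)|\le C(\zeta+e^{-cnt}).\tag{D.6}$$
This proves the theorem. ∎

## E Proof of Theorem 2

Let $\bar\nu_t$ be the empirical law of the points $\mu(\bar Y)+\sqrt nE^\top\bar y_i$. We first prove the bounds for $\bar\nu_t$, working on $\mathcal G$.

Write $Y=\bar Y$, $\Sigma=Y^\top Y$ and $\Delta=\|\nabla F_\varepsilon(Y)\|$. Proposition 3 gives $\int_0^\infty\Delta^2dt\le C$. For symmetric $P$,
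$$\mathcal D(\bar\nu_t,P)=\|G(Y)E-YEP\|_F\le\sqrt m\,\|G(Y)E-YEP\|.$$
With $h(\lambda)=1-(\lambda+\varepsilon)^{-1}$, we have
$$\nabla F_\varepsilon=\Gamma E^\top+Yh(\Sigma),\qquad\text{and hence}\qquad\|Yh(\Sigma)\Pi_\perp\|\le\Delta.\tag{E.1}$$

**Part (i).** Here constants may depend on $\alpha$, so $\Delta$ and $\|h(\Sigma)\|$ are bounded. Let $\Pi$ be the spectral projector of $\Sigma$ onto $\{\lambda:\lambda h(\lambda)^2>\Delta\}$. By this definition and (E.1),
$$\|Yh(\Sigma)(I-\Pi)\|\le\sqrt\Delta,\qquad\|\Pi\,\Pi_\perp\|\le\sqrt\Delta .$$
Consequently
$$\Gamma=-Y\Pi h(\Sigma)E+O(\sqrt\Delta)=-YE\,\big(E^\top\Pi h(\Sigma)E\big)+O(\sqrt\Delta).$$
The matrix $P=I-E^\top\Pi h(\Sigma)E$ is symmetric and bounded. Since $G(Y)E=YE+\Gamma$, it satisfies $\mathcal D(\bar\nu_t,P)^4\le C_\alpha\Delta^2$. Now integrate in $t$.

**Part (ii).** Take $\alpha_1=2$. Since $\varepsilon\le C/\alpha$, Proposition 3 gives $\Sigma\succeq cI$ at all times once $\alpha\ge\alpha_0$. Then (E.1) implies $\|h(\Sigma)\Pi_\perp\|\le C\Delta$. Multiplying by $\Sigma+\varepsilon I$ gives
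$$\|(\Sigma-(1-\varepsilon)I)\Pi_\perp\|\le C\Delta .$$

In particular, $\Sigma E=E\Sigma_{\bar\nu_t}+O(\Delta)$, where $\Sigma_{\bar\nu_t}=E^\top\Sigma E\succeq cI$. The resolvent identity gives
$$(\Sigma+\varepsilon I)^{-1}E=E(\Sigma_{\bar\nu_t}+\varepsilon I)^{-1}+O(\Delta).$$
Since $G(Y)=\nabla F_\varepsilon+Y(\Sigma+\varepsilon I)^{-1}$, we get
$$\mathcal D\big(\bar\nu_t,(\Sigma_{\bar\nu_t}+\varepsilon I)^{-1}\big)\le C\Delta .$$
Replacing $\varepsilon$ by $\varepsilon_*$ in the two estimates adds at most $Ce^{-c\tau}\le Ce^{-ct}$, by Lemma A.3. Squaring and integrating gives the bound, uniformly in $\alpha\ge\alpha_0$.

**Transfer to SVGD.** Fix $\alpha$ and $T$. By (D.6), w.h.p. the quadratic Wasserstein distance satisfies
$$\mathcal W_2(\nu_t,\bar\nu_t)\le C_{\alpha,T}(\zeta+e^{-cnt}),\tag{E.2}$$
and the two covariance matrices differ by $O(\zeta)$ in operator norm. The function $\mathcal D(\nu,P)$ is Lipschitz in $(\nu,P)$, with respect to $\mathcal W_2$ and the operator norm, when second moments and $\|P\|$ are bounded. So the integrals for SVGD differ from those above by $o(1)$. Increasing the constants by one proves the theorem. ∎

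## F Proofs for Section 4

**Proof of Corollary 4.** Suppose that laws $\nu_k$ have bounded second moments, matrices $P_k$ are bounded, and $\mathcal D(\nu_k,P_k)\to0$. Along a subsequence, $\nu_k\Rightarrow\nu$, $P_k\to P$ and $\mu_{\nu_k}\to\mu$. Then
$$\int\min\{1,|\nabla V(\theta)-P(\theta-\mu)|\}\,\nu(d\theta)=0,$$
so $\nu\in\mathcal A$. Hence, under such bounds, for each $\eta>0$ there is $\eta_1>0$ such that $\mathcal D(\nu,P)\le\eta_1$ implies $d_{\rm BL}(\nu,\mathcal A)\le\eta/2$.

The laws $\bar\nu_t$ have bounded second moments by Proposition 3 and Lemma A.1. The matrices $P$ in Appendix E are bounded, uniformly in $\alpha\ge\alpha_0$ in part (ii). Markov's inequality therefore bounds the total time at which $d_{\rm BL}(\bar\nu_t,\mathcal A)>\eta/2$. By (E.2), w.h.p. $d_{\rm BL}(\nu_t,\bar\nu_t)\le\eta/2$ for all $1\le t\le T$. This proves the first two claims.

For the last claim, suppose $\nu_k\in\mathcal A$ and $\nu_k\Rightarrow\pi_V$. Write the affine relation for $\nu_k$ as $s_k\nabla V(\theta)=P_k\theta+z_k$, with $(s_k,P_k,z_k)$ normalized to have norm one. Pass to a convergent subsequence.

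The same limiting argument shows that $s\nabla V(\theta)=P\theta+z$ holds $\pi_V$-almost surely, and hence everywhere. If $s=0$, then $P=0$ and $z=0$, contradicting the normalization. So $\nabla V$ is affine, and $W$ has degree at most two. ∎

**Proof of Proposition 5.** For (a), the difference between $V'$ and an affine function has second derivative $W'''$. By Rolle's theorem it has at most $j+2$ zeros.

For (b), we use two published results.

- The real field with exponentiation and restricted analytic functions is o-minimal and admits analytic cell decomposition [DM94]. In particular, every infinite definable set contains a nonconstant analytic arc, and the finite members of a definable family have bounded size.
- Ax's theorem [Ax71]: if $z_1,\dots,z_r\in s\,\mathbb C[[s]]$, with $r\ge1$, are linearly independent over $\mathbb Q$, then $\mathbb C(z_1,\dots,z_r,e^{z_1},\dots,e^{z_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.

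Use the coordinates $z_k=\omega_k^\top\theta$. Since the $\omega_k$ form a basis, an affine relation for $\nabla V$ is equivalent to
$$\frac1{1+e^{z_k}}=L_k(z),\qquad k=1,\dots,m,$$
for some affine functions $L_k$. As their coefficients vary, the solution sets form a definable family that depends only on $m$. It suffices to show that each solution set is finite.

Suppose one is infinite. It then contains a nonconstant analytic arc $z(s)$. Among the series $z_k(s)-z_k(0)$, choose a maximal $\mathbb Q$-linearly independent subset, of size $r\ge1$.

The field generated over $\mathbb C$ by these $r$ series contains every $z_k(s)$. It therefore also contains every $e^{z_k(s)}=1/L_k(z(s))-1$. So the chosen series and their exponentials generate a field of transcendence degree at most $r$, contradicting Ax's theorem. ∎

## References

[Ax71] J. Ax, *On Schanuel's conjectures*, Annals of Mathematics 93 (1971).

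[BBG25] S. Banerjee, K. Balasubramanian, P. Ghosal, *Improved finite-particle convergence rates for Stein variational gradient descent*, ICLR, 2025.

[BBK26] K. Balasubramanian, S. Banerjee, A. Korba, *Uniform-in-time propagation-of-chaos for Stein variational gradient descent*, arXiv:2607.00149, 2026.

[BEG+22] J. Ba, M. A. Erdogdu, M. Ghassemi, S. Sun, T. Suzuki, D. Wu, T. Zhang, *Understanding the variance collapse of SVGD in high dimensions*, ICLR, 2022.

[BS10] Z. Bai, J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, Springer, 2010.

[Caf00] L. Caffarelli, *Monotonicity properties of optimal transportation and the FKG and related inequalities*, Communications in Mathematical Physics 214 (2000).

[CG20] P. Chen, O. Ghattas, *Projected Stein variational gradient descent*, NeurIPS, 2020.

[DM94] L. van den Dries, C. Miller, *On the real exponential field with restricted analytic functions*, Israel Journal of Mathematics 85 (1994).

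[EK10] N. El Karoui, *The spectrum of kernel random matrices*, Annals of Statistics 38 (2010).

[GPO21] T. Galy-Fajou, V. Perrone, M. Opper, *Flexible and efficient inference with particles for the variational Gaussian approximation*, Entropy 23 (2021).

[LC18] C. Louart, R. Couillet, *Concentration of measure and large random matrices with an application to sample covariance matrices*, arXiv:1805.08295, 2018.

[LGBP23] T. Liu, P. Ghosal, K. Balasubramanian, N. S. Pillai, *Towards understanding the dynamics of Gaussian-Stein variational gradient descent*, NeurIPS, 2023.

[LLS21] F. Liu, Z. Liao, J. A. K. Suykens, *Kernel regression in high dimensions: Refined analysis beyond double descent*, AISTATS, 2021.

[LR20] T. Liang, A. Rakhlin, *Just interpolate: Kernel "ridgeless" regression can generalize*, Annals of Statistics 48 (2020).

[LW16] Q. Liu, D. Wang, *Stein variational gradient descent: A general purpose Bayesian inference algorithm*, NeurIPS, 2016.

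[LW18] Q. Liu, D. Wang, *Stein variational gradient descent as moment matching*, NeurIPS, 2018.

[PBS25] V. Priser, P. Bianchi, A. Salim, *Long-time asymptotics of noisy SVGD outside the population limit*, ICLR, 2025.

[Sam53] M. R. Sampford, *Some inequalities on Mill's ratio and related functions*, Annals of Mathematical Statistics 24 (1953).

[SM23] J. Shi, L. Mackey, *A finite-particle convergence rate for Stein variational gradient descent*, NeurIPS, 2023.

[WJ06] M. J. Wainwright, M. I. Jordan, *Log-determinant relaxation for approximate inference in discrete Markov random fields*, IEEE Transactions on Signal Processing 54 (2006).

[ZLS+18] J. Zhuo, C. Liu, J. Shi, J. Zhu, N. Chen, B. Zhang, *Message passing Stein variational gradient descent*, ICML, 2018.
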